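Claude

*Autonomous unpublished manuscript*

*Research Note*

# An approximation scheme for combinatorial auctions with Δ-matroid bids

**Abstract**

Tennenholtz used b-matching to solve auctions with quantity constraints, discounted pairs, almost additive bids and certain symmetric bids for triplets. These bids can all be expressed as gross substitutes valuations. We treat the larger class of monotone valuated Δ-matroids, which permits complementarities in bids of any size. The valuations are integral and given by value queries, and any of the gross substitutes agents may be marked as such. For every fixed $\varepsilon>0$, a deterministic polynomial algorithm finds an allocation whose loss is at most $\varepsilon$ times what the unmarked agents offer for the bundles they receive. The algorithm is therefore exact when all agents are marked, and an approximation scheme in general. Exact optimization over the class needs exponentially many queries. Unless P = NP, adding copies of any one valuation from outside the class rules out an approximation scheme.

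*Keywords:* Combinatorial auctions; Gross substitutes; Δ-matroids; Local search

## 1. Introduction

In a combinatorial auction agents bid for bundles of goods, and the seller looks for an allocation of maximum total value. This problem is NP-hard [18], so it is natural to ask which bids can be allowed if the seller is to compute a good allocation. Theorems 1–5 of Tennenholtz [20] give five families of bids for which an optimal allocation can be found by b-matching. We extend these results to a much larger family.

Related work falls into two groups. The first concerns exact algorithms. Auctions in which all agents have gross substitutes valuations are polynomial given value queries [15,16], and this covers the five families. Certain explicitly described complementarities can be handled by simplex matching [1], weighted general factors [5,10] and weighted linear matroid parity [8]. However, exact optimization already takes exponentially many queries when a single gross substitutes agent competes with all-or-nothing bids for pairs [9,13].

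The second group concerns approximation. Constant factors are known for bounded complementarity, using demand queries [6]. The closest work to ours is on matroid parity. Lee, Sviridenko and Vondrák [11] proved that local search is an approximation scheme for unit weights. Soto [19] treated weights for strongly base orderable matroids, and a recent paper [21, Section 9] gives a scheme for weights and arbitrary matroids. In auction terms, these schemes handle bids for pairs under a matroid constraint on what is sold, so the objective is a sum of weights.

We obtain a scheme for all monotone valuated Δ-matroids. Such valuations are nonlinear, may depend on any number of goods, and need not have a short description. We know of no earlier scheme even for arbitrary gross substitutes agents together with bids for pairs. Our error bound is also independent of how much the gross substitutes agents offer. Consequently the same theorem contains the exact results above for gross substitutes and the existence of a scheme for weighted matroid parity. We do not address the network auctions of [20, Theorem 6].

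The algorithm is local search, as in [11,19]. The main contribution is its analysis, which perturbs a large exchange at random to show that it can be split.

Section 2 contains preliminaries, and Section 3 states the main theorem. Sections 4–6 prove it. Section 7 shows that the error cannot be removed and that the class cannot be enlarged.

## 2. Preliminaries

A seller offers a set $E$ of $m$ goods to $n$ agents. Agent $i$ has a *valuation* $v_i:2^E\to\mathbb Z_{\ge0}$, which is monotone and satisfies $v_i(\emptyset)=0$. A *value query* returns $v_i(X)$ for a given $X$. An *allocation* $A$ gives the agents disjoint bundles $A_i$, and its value is $W(A)=\sum_i v_i(A_i)$. The maximum value is OPT. Put $U=2+\sum_i v_i(E)$. For a vector $p$ we write $p(X)=\sum_{e\in X}p_e$.

Let $u$ be a real function on the subsets of a finite set, whose elements we also call *coordinates*. Two distinct sets $X,Y$ form a *tie* of $u$ if, for some real price vector $p$, they are the only maximizers of $u-p$. We use three standard facts about gross substitutes (GS) functions, also called M$^\natural$-concave functions.

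* **(G1)** A function is GS if and only if each of its ties satisfies $|X\setminus Y|\le1$ and $|Y\setminus X|\le1$ [2,15].
* **(G2)** Given GS valuations, the best value obtainable by dividing $X$ among them is a GS valuation of $X$. This value and an optimal division can be computed in polynomial time with value queries [12,15,16].
* **(G3)** If $u$ is GS and $\varphi$ is concave, then $u(X)+\varphi(|X|)$ is GS. This is the closure of M-concave functions under adding separable concave functions, applied after appending the coordinate $-|X|$ [15, Chapter 6].

The quantity-constrained bids of [20] are weighted rank functions of uniform matroids, which are GS. On the goods they mention, the other bids in Theorems 2–5 of [20] have the form $p(X)+\varphi(|X|)$ with $\varphi$ concave. For Theorem 5, the requirement that each agent receive a good is expressed by adding a large constant to the value of every nonempty bundle.

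## 3. Complementarities in large bids

By (G1), when prices cross a tie, a GS agent takes a good, drops a good, or trades one for another. We now also allow an agent to take or drop two goods together.

**Definition 1.** A set function is a *Δ-function* if each of its ties satisfies $|X\triangle Y|\le2$. A *Δ-auction* is an auction whose valuations are Δ-functions, together with a possibly empty set of *marked* agents whose valuations are GS. We write $V(A)$ for the sum of $v_i(A_i)$ over the unmarked agents.

Up to sign, Δ-functions are the finite-valued valuated Δ-matroids of Cheung, Chin, Liu and Vinzant [3]. They include all GS valuations and all bids on two goods. Here are two further examples.

The first is a super-additive bid for a triplet, with bonus $b_1$ for a pair and $b_2$ for all three goods, where $0\le b_1\le b_2\le1.5b_1$. The agent need not be guaranteed a good. If the empty set and the triplet are both maximizers, then by averaging so is a pair. A singleton and the complementary pair cannot form a tie either, since the good in the singleton would have both the best and the worst net price.

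The second example, from [3], is $v(X)=a|X|-d(X)$, where $d$ vanishes on even sets and takes arbitrary values in $\{0,\dots,a\}$ on odd sets. If two maximizers differ in at least three goods, then by averaging all even sets between them are maximizers. Such a bid has exponentially many free parameters.

**Theorem 1.** *There is a deterministic algorithm which, given a Δ-auction by value queries and $0<\varepsilon\le1$, finds an allocation $A$ with*
$$\mathrm{OPT}-W(A)\le\varepsilon V(A).$$
*Its running time is $(nm)^{O(\varepsilon^{-3}\log(2/\varepsilon))}$ times a polynomial in $\log U$.*

In particular $W(A)\ge\mathrm{OPT}/(1+\varepsilon)$, and $A$ is optimal if all agents are marked. The proof is completed in Section 6. We first collect the properties of Δ-functions that it needs.

### 3.1. Changing a few coordinates

**Lemma 1.** *Let $u$ be a Δ-function on the disjoint union of $I$ and $J$. For $\sigma\subseteq J$ define the slice $u_\sigma(X)=u(X\cup\sigma)$, $X\subseteq I$.*

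*(a) Δ-functions are preserved by positive scaling, adding constants or additive functions, taking slices, and summing functions on disjoint sets of coordinates.*

*(b) If $X$ maximizes $u_\sigma$, then $u_\tau$ has a maximizer $Y$ with $|X\triangle Y|\le|\sigma\triangle\tau|$.*

*(c) If $|J|\le2$, the pointwise maximum of any nonempty family of slices is a Δ-function.*

*(d) If $u(X)\ge u(Y)$ whenever $|X\triangle Y|\le2$, then $X$ maximizes $u$.*

**Proof.** (a) Scaling and adding constants or additive functions do not change the ties. A slice is enforced by prices of large absolute value on $J$. The maximizers of a sum on disjoint coordinates form a product, so two tied sets differ in just one summand.

(b) By (a) and induction, assume that $J=\{j\}$ and $\sigma\ne\tau$. Put small generic prices on $I$, negative on $X$ and positive elsewhere. Then $X$ is the only maximizer of the first slice. The second has a single maximizer $Y$, which also maximizes it without the prices. Price $j$ so that the two maxima agree. Now $X\cup\sigma$ and $Y\cup\tau$ form a tie, so $|X\triangle Y|\le1$.

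(c) Let $X,Y$ be a tie of the maximum, and absorb its prices into $u$. Let $u_\sigma$ attain the maximum at $X$, and $u_\tau$ at $Y$. Neither slice has a maximizer other than $X$ and $Y$. If one has both, apply (a). Otherwise apply (b).

(d) Otherwise let $Y$ be a set closest to $X$ with $u(Y)>u(X)$. Fix the coordinates outside $X\triangle Y$, and slice on one remaining coordinate. Then $X$ maximizes its slice and $Y$ is the only maximizer of the other. By (b), $|X\triangle Y|\le2$, a contradiction. □

### 3.2. The cost of removing goods

Let $u$ be a monotone function on the subsets of $N$. For $\lambda\ge0$ let $X_\lambda$ be any maximizer of $u(X)-\lambda|X|$. The maximum is piecewise linear in $\lambda$, with slope $-|X_\lambda|$ outside finitely many points. Hence, for $\mu\ge0$,
$$u(N)\le u(X_\mu)+\int_0^\mu|X_\lambda|\,d\lambda,\qquad u(N)-u(\emptyset)=\int_0^\infty|X_\lambda|\,d\lambda.\tag{1}$$

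The next lemma is an analogue of the supporting prices of submodular valuations [12].

**Lemma 2.** *For a monotone Δ-function $u$ on $N$ there are prices $\ell\ge0$ such that $\ell(N)=2(u(N)-u(\emptyset))$ and $u(N\setminus C)\ge u(N)-\ell(C)$ for all $C\subseteq N$.*

**Proof.** Choose $X_\lambda$ piecewise constant, and let $\ell_e$ be twice the measure of $\{\lambda:e\in X_\lambda\}$. Apply Lemma 1(b) to $u(X)-\lambda|X|$ with $J=C$, $\sigma=X_\lambda\cap C$ and $\tau=\emptyset$. Among the subsets of $N\setminus C$ there is then a maximizer of size at least $|X_\lambda|-2|X_\lambda\cap C|$. Integrate, using (1) for $u$ and for its restriction to $N\setminus C$. □

## 4. Splitting a large transfer

Suppose that each good in a set $B$ is to pass from an old owner to a new one. We give the good two coordinates, one for each owner.

**Definition 2.** A *transfer function* on $B$ is a monotone Δ-function on two disjoint copies of $B$. We write it as $\Phi(X,Y)$, where $X,Y\subseteq B$.

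Here $X$ is what the old owners hold and $Y$ is what the new owners hold. Thus $\Phi(B\setminus R,R)$ is the value after transferring $R$. We show that, when $B$ is large, the partial transfers cannot all be much worse than the empty and the complete transfer.

**Lemma 3.** *There is an absolute constant $c$ with the following property. Let $\Phi$ be a transfer function on $b\ge1$ goods, and let $0<\delta\le1$. Suppose that $\Phi(B,\emptyset)=\Phi(\emptyset,B)=0$, that $\Phi(\emptyset,\emptyset)\ge-b$, and that*
$$\Phi(B\setminus R,R)\le-\delta|R|(b-|R|)/b\quad\text{for all }R\subseteq B.$$
*Then $b\delta^3\le c$.*

**Proof.** Assume $B=\{1,\dots,b\}$ with $b\ge16$. Put $\nu=\delta/32$, $\gamma=\nu/400$ and $M=33$.

A *state* $z\in\{-,0,+\}^B$ gives each good to its old owner, to nobody, or to its new owner, respectively. Let $\Phi(z)$ be the corresponding value of $\Phi$, and let $k=k(z)$ count the entries $+$. By monotonicity,
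$$\Phi(z)\le-\delta k(b-k)/b\le0.\tag{2}$$

Independently give each good $e$ a type and a bonus.

* With probability $1-2\gamma$ it is *ordinary*. Its admissible entries are $-$ and $+$. The entry $+$ earns a bonus $\xi_e$, uniform in $[-\nu,\nu]$.
* For each $\sigma\in\{-,+\}$, with probability $\gamma$ it is a *$\sigma$-probe*. Its admissible entries are $0$ and $\sigma$. The entry $\sigma$ earns a bonus $\xi_e$, uniform in $[-M,M]$.

Also draw an independent $\theta$, uniform in $[-\nu,\nu]$. At *time* $t\in\{0,\dots,b\}$, an entry $z_e=+$ earns in addition a *drift* of $\theta+3\nu$ if $e\le t$, and of $\theta-3\nu$ otherwise. The *score* of a state is $\Phi(z)$ plus its bonuses and drifts. From time $t-1$ to time $t$, every score rises by $0$ or $6\nu$.

Almost surely there is a unique best admissible state $z^t$ at each time. Denote its score by $O_t$. A good $e\ne t$ *switches at $t$* if $z_e^{t-1}\ne z_e^t$.

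*Step 1. At most two probes switch at $t$.* Add to $\Phi$ the bonuses and drifts of the goods other than $t$. For each probe $e\ne t$, fix the coordinate that it cannot use to be absent. For each ordinary $e\ne t$, maximize over its two admissible entries. By Lemma 1(a,c) this gives a Δ-function of the two coordinates of $t$ and one coordinate for each other probe. The probe entries of $z^{t-1}$ and of $z^t$ are the unique maximizers of the slices specified by $z_t^{t-1}$ and $z_t^t$. Lemma 1(b) gives the claim.

*Step 2. Distant states are rarely both almost optimal.* Call a state *low* if $k\le b/3$ and *high* if $k\ge2b/3$. Call $t$ *close* if, at time $t$, a low and a high admissible state both score at least $O_t-3M$.

Fix all random choices except $\theta$. If admissible states of both kinds exist, the best high score minus the best low score increases with $\theta$ at rate at least $b/3$. At a close time this difference lies in $[-3M,3M]$. This confines $\theta$ to an interval of length $18M/b$, so
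$$\Pr[t\text{ is close}]\le\frac{9M}{\nu b}.\tag{3}$$

*Step 3. Probes detect the switches of ordinary goods.* Fix $e\ne t$. For $j\in\{t-1,t\}$ and $\sigma\in\{-,0,+\}$, let $G_j(\sigma)$ be the best score at time $j$, omitting the bonus of $e$, among states with $z_e=\sigma$ that are admissible at all other goods. Let $Q(e,t)$ be the event that:

(i) $|G_j(\sigma)-G_j(0)|\le M$ for both values of $j$ and for $\sigma=\pm$;

(ii) among the states defining $G_t(0)$, a low and a high one both score at least $G_t(0)-M$.

Condition on $\theta$ and on the choices for all goods other than $e$. These determine $Q(e,t)$ and the numbers
$$d_\sigma=\bigl|(G_t(\sigma)-G_t(0))-(G_{t-1}(\sigma)-G_{t-1}(0))\bigr|.$$

An ordinary $e$ switches when $\xi_e$ lies between the two thresholds $G_j(-)-G_j(+)$. This has probability at most $(d_-+d_+)/(2\nu)$. A $\sigma$-probe switches when $\xi_e$ lies between the two thresholds $G_j(0)-G_j(\sigma)$. Under (i), this has probability exactly $d_\sigma/(2M)$. Therefore
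$$\Pr[Q(e,t),\ e\text{ is a probe and switches at }t]\ge\frac{\gamma\nu}{M}\Pr[Q(e,t),\ e\text{ is ordinary and switches at }t].$$

If $Q(e,t)$ holds and $e$ is a probe, then $O_t\le G_t(0)+2M$ and the two states in (ii) are admissible. Thus $t$ is close. Summing over $e$ and $t$, and using Step 1 and (3), we obtain
$$\frac{\gamma\nu}{M}\sum_{t=1}^b\sum_{e\ne t}\Pr[Q(e,t),\ e\text{ is ordinary and switches at }t]\le\frac{18M}{\nu}.\tag{4}$$

*Step 4. Many ordinary goods switch.* Let $a^-$ and $a^+$ be the prices of Lemma 2 for $\Phi(\cdot,\emptyset)$ and $\Phi(\emptyset,\cdot)$. Each has total at most $2b$. Let $C$ be the set of probes. The expectation of $a^-(C)+a^+(C)+34|C|$ is at most $76\gamma b$. By Markov's inequality, with probability at least $1/2$,
$$a^-(C)+a^+(C)+34|C|\le\nu b/2.\tag{5}$$
Assume (5). In particular $|C|\le b/16$.

The state with entry $0$ at the probes and $-$ elsewhere always scores at least $-a^-(C)$. By (2), a state with $b/4<k<3b/4$ scores at most $-6\nu b+5\nu b+M|C|$, so it is never optimal. At time $0$, a state with $k\ge3b/4$ scores at most $-3\nu b/4+M|C|$, so it is not optimal either.

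At time $b$, let $r_e\in[\nu,5\nu]$ be the drift of $e$, plus its bonus if it is ordinary. A state with $k\le b/4$ scores at most $r(B)-3\nu b/4+M|C|$. The state with entry $0$ at the probes and $+$ elsewhere scores at least $r(B)-|C|-a^+(C)$, which is larger.

It follows that for some $t$ we have $k(z^{t-1})\le b/4$ and $k(z^t)\ge3b/4$. At least $b/2$ goods change to $+$ at that time.

For any state $z$, apply Lemma 2 to the coordinates that $z$ uses. The losses in $\Phi$ from setting single entries to $0$ sum to at most $2(\Phi(z)-\Phi(\emptyset,\emptyset))\le2b$. Hence at most $b/16$ goods have a loss exceeding $32$. From the goods that change to $+$, discard those with such a loss in $z^{t-1}$ or $z^t$, the probes, and $t$ itself. At least $b/4$ remain, all ordinary and switching at $t$.

We check $Q(e,t)$ for each remaining $e$. Setting entry $e$ of $z^j$ to $0$ shows that $G_j(0)\ge O_j-32-5\nu$. Monotonicity and optimality give
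$$G_j(0)-4\nu\le G_j(\pm)\le O_j+\nu.$$
This proves (i). The modified $z^{t-1}$ is low, and the modified $z^t$ is high. Since $G_t(0)\le G_t(-)\le O_t\le O_{t-1}+6\nu$, both score at least $G_t(0)-32-11\nu\ge G_t(0)-M$ at time $t$. This proves (ii).

The double sum in (4) is therefore at least $b/8$. Hence $b\le144M^2/(\gamma\nu^2)$, which is an absolute constant times $\delta^{-3}$. □

### 4.1. The idea behind the proof

Lemma 1(b) limits how many free coordinates respond to a small change. It does not limit how many goods change owner, because the two coordinates of an ordinary good are coupled and can pass a change along. A probe has only one coordinate, so the limit applies to probes. As the probes are a random sample, many ordinary goods cannot switch together without several probes doing so. Yet if all partial transfers were bad, the optimum would have to jump from almost no transfer to almost the whole transfer.

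The comparison between sampled and unsampled goods is in the spirit of Clarkson and Shor [4]. The use of a random bonus and its threshold comes from the isolation lemma [14].

## 5. Small transfers suffice

Lemma 3 treats goods of comparable importance. For the general case we group the goods by their prices from Lemma 2. We show that a minimal profitable transfer has few goods in each group, and then remove most of its cheap goods.

**Theorem 2.** *For $0<\varepsilon\le1$ there is an integer $s(\varepsilon)=O(\varepsilon^{-3}\log(2/\varepsilon))$ with the following property. If a transfer function $K$ on $P$ satisfies $K(P\setminus S,S)\le K(P,\emptyset)$ whenever $|S|\le s(\varepsilon)$, then*
$$K(\emptyset,P)-K(P,\emptyset)\le\varepsilon\bigl(K(P,\emptyset)-K(\emptyset,\emptyset)\bigr).$$

**Proof.** Put $\eta=\varepsilon/8$, and let $\kappa\ge8$ be the least integer with $\kappa(\eta/24)^3>c$. Set
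$$d=\lceil\log_2(8\kappa/\eta)\rceil,\qquad s(\varepsilon)=5\kappa d.$$

Normalize $K(P,\emptyset)=0$ and write $h(S)=K(P\setminus S,S)$. If the conclusion fails, there is $D>-K(\emptyset,\emptyset)$ with $h(P)>\varepsilon D$. Take the prices of Lemma 2 for $K(\cdot,\emptyset)$, raise them slightly to make them positive, and round them up to powers of two. The resulting prices satisfy
$$\ell(P)\le4D,\qquad K(P\setminus C,\emptyset)\ge-\ell(C)\quad(C\subseteq P).$$

A *group* of $S$ consists of all its goods with a given price. Let $n_S(e)$ be the size of the group containing $e$, and define
$$\rho(k)=2-\Bigl(\frac{\kappa}{\kappa+k}\Bigr)^{1/3},\qquad\Psi(S)=\eta\sum_{e\in S}\ell_e\,\rho(n_S(e)).$$
Then $\eta\ell(S)\le\Psi(S)\le2\eta\ell(S)$, so $h(P)>\Psi(P)$. Fix an inclusion-minimal $S$ with $h(S)>\Psi(S)$. It is nonempty.

*Step 1. Every group of $S$ has fewer than $\kappa$ goods.* Suppose that a group $B$ has size $b\ge\kappa$ and price $w$. For $e\in S$ let $q_e$ be its contribution to $\Psi(S)$, so that $0<q_e\le\ell_e$. Put $\Gamma=h(S)-q(S)>0$.

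The function $\rho$ is increasing and concave, with $\rho'(b)\ge(\kappa/b)^{1/3}/(8b)$. For $S'\subsetneq S$ and $k=|S'\cap B|$, minimality therefore gives
$$h(S')-q(S')\le-\eta wk(\rho(b)-\rho(k))\le-\frac{\eta w}{8}\Bigl(\frac\kappa b\Bigr)^{1/3}\frac{k(b-k)}b.\tag{6}$$

For $X,Y\subseteq B$ let
$$\Phi_0(X,Y)=\max_{R\subseteq S\setminus B}\Bigl[K\bigl((P\setminus(B\cup R))\cup X,\ R\cup Y\bigr)-q(R)\Bigr]-q(B\setminus X).$$
This function is monotone, and it is a Δ-function by Lemma 1(a,c). It satisfies
$$\Phi_0(B,\emptyset)=0,\qquad\Phi_0(\emptyset,B)=\Gamma,\qquad\Phi_0(\emptyset,\emptyset)\ge-2wb.$$
For $Y\subsetneq B$, the value $\Phi_0(B\setminus Y,Y)$ is at most the right side of (6) with $k=|Y|$.

By Lemma 2 for $\Phi_0(\emptyset,\cdot)$, some $e\in B$ satisfies
$$\Gamma-\frac{2(\Gamma+2wb)}b\le\Phi_0(\emptyset,B\setminus\{e\})\le\Phi_0(\{e\},B\setminus\{e\})\le0.$$
As $b\ge8$, this implies $\Gamma\le wb$. Consequently
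$$\Phi(X,Y)=\frac{\Phi_0(X,Y)-\Gamma|B\setminus X|/b}{3w}$$
satisfies the assumptions of Lemma 3 with $\delta=(\eta/24)(\kappa/b)^{1/3}$. But $b\delta^3=\kappa(\eta/24)^3>c$, a contradiction.

*Step 2. A small part of $S$ is profitable.* Now let $w$ be the largest price in $S$. Let $H$ consist of the goods of $S$ with price greater than $2^{-d}w$, and put $T=S\setminus H$. By Step 1,
$$1\le|H|\le\kappa d,\qquad\ell(T)\le\kappa2^{1-d}w\le\eta w/4.$$

For $Y\subseteq T$ define $u_0(Y)=K(P\setminus T,Y)$ and $u_1(Y)=K(P\setminus S,H\cup Y)$. Minimality of $S$ gives $u_0(T)\le\Psi(T)\le\ell(T)$. Also $u_0(\emptyset)\ge-\ell(T)$, and so
$$u_0(T)-u_0(\emptyset)\le\eta w/2.\tag{7}$$

Let $X_\lambda$ maximize $u_0(X)-\lambda|X|$. The slices $u_0$ and $u_1$ differ in $2|H|$ fixed coordinates. By Lemma 1(b), $u_1(Y)-\lambda|Y|$ has a maximizer $Y_\lambda$ with $|Y_\lambda|\le|X_\lambda|+2|H|$.

Take $\mu=\eta w/(4|H|)$. By (7), $\mu|X_\mu|\le\eta w/2$, and hence $|Y_\mu|\le4|H|$. By (1) and (7),
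$$h(S)=u_1(T)\le u_1(Y_\mu)+\eta w/2+2|H|\mu=u_1(Y_\mu)+\eta w.$$
Since $h(S)>\Psi(S)\ge\eta w$, monotonicity gives $h(H\cup Y_\mu)\ge u_1(Y_\mu)>0$. This transfer has at most $5|H|\le s(\varepsilon)$ goods, contrary to the assumption. □

## 6. Removing the substitutes from the error

The error in Theorem 2 depends on the value of the transferred goods to their old owners. We now show that goods taken from marked agents need not be counted.

Using (G2), merge the marked agents into a single GS agent $0$, who also holds all unsold goods. If no agent is marked, let $v_0=0$. An *$r$-move* changes the owners of at most $r$ goods in this merged auction.

**Lemma 4.** *If no $4s(\varepsilon)$-move increases $W(A)$, then $\mathrm{OPT}-W(A)\le\varepsilon V(A)$.*

**Proof.** Let $A^*$ be optimal. Among the goods whose owners differ in $A$ and $A^*$, let $Z$ be those in $A_0$ and let $P$ be the rest. For $X,Y\subseteq P$ and $R\subseteq Z$, let $F(X,Y,R)$ be the sum of the agents' values when agent $i$ holds
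$$(A_i\cap A_i^*)\cup\bigl(A_i\cap(X\cup(Z\setminus R))\bigr)\cup\bigl(A_i^*\cap(Y\cup R)\bigr).$$
These bundles need not be disjoint. Each good of $P\cup Z$ supplies one coordinate to each of two different agents. By Lemma 1(a,c), therefore,
$$K(X,Y)=\max_{R\subseteq Z}F(X,Y,R)$$
is a transfer function.

To bound the size of an optimal $R$, we use the standard device of completing a GS bundle to a fixed size [15]. Introduce $m$ dummy goods. Let the value of agent $0$ for real goods $C$ and dummy goods $N$ be
$$v_0(C)-\Omega\,\bigl||C|+|N|-m\bigr|,\qquad\text{where }\Omega>U.$$
This function is GS by (G3). Using it in the definition of $K$ gives a Δ-function $\widetilde K(X,Y,N)$. The penalty can always be made zero by the choice of $N$. Thus $K(X,Y)=\max_N\widetilde K(X,Y,N)$, and every pair $(R,N)$ attaining this maximum has zero penalty.

Fix $N_0$ of size $m-|A_0|$. Then
$$\widetilde K(P,\emptyset,N)=\max_R\Bigl[F(P,\emptyset,R)-\Omega\,\bigl||N|-|N_0|-|R|\bigr|\Bigr].$$
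Suppose $|N\triangle N_0|\le2$. Terms with $|R|\ge3$ are negative, and terms with $|R|\le2$ are at most $W(A)$ by assumption. The value $W(A)$ is attained at $N=N_0$, $R=\emptyset$. By Lemma 1(d), $N_0$ maximizes $\widetilde K(P,\emptyset,\cdot)$. Hence $K(P,\emptyset)=W(A)$.

For $S\subseteq P$, Lemma 1(b) now gives a maximizer $N$ of $\widetilde K(P\setminus S,S,\cdot)$ with $|N\triangle N_0|\le2|S|$. The corresponding $R$ has zero penalty, so
$$|R|=|N|-|N_0|+|S\cap A_0^*|\le3|S|.$$
Thus $K(P\setminus S,S)$ is the value of an allocation reached from $A$ by a $4|S|$-move, and Theorem 2 applies. The lemma follows because
$$K(\emptyset,P)\ge F(\emptyset,P,Z)=\mathrm{OPT},\qquad K(\emptyset,\emptyset)\ge v_0(A_0)=W(A)-V(A).\qquad□$$

**Proof of Theorem 1.** Let $r=4s(\varepsilon/3)$, and start by giving all goods to agent $0$. In each round compute the largest gain $g\ge0$ of an $r$-move from the current allocation $A$, allowing the empty move. If $g\le\varepsilon V(A)/(3m)$, stop and divide $A_0$ optimally among the marked agents. Otherwise make a best move.

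For the analysis of a round, add $g|X\cap A_i|$ to each valuation $v_i(X)$ of the merged auction. This preserves monotonicity and all ties. For the new valuations no $r$-move improves $A$. Lemma 4 gives $\mathrm{OPT}\le W(A)+mg+(\varepsilon/3)(V(A)+mg)$, and hence
$$\mathrm{OPT}-W(A)\le\varepsilon V(A)/3+2mg.$$

When the algorithm stops, the right side is at most $\varepsilon V(A)$. In every other round it is less than $3mg$, so the move multiplies the integer $\mathrm{OPT}-W(A)$ by at most $1-1/(3m)$. There are therefore $O(m\log U)$ rounds. Each evaluates $(nm)^{O(r)}$ allocations, and each evaluation is polynomial by (G2). □

### 6.1. Remark: Weighted matroid parity

Suppose that the goods form a matroid and are partitioned into pairs with nonnegative integer weights. Give each pair an all-or-nothing bid equal to its weight. Add a marked agent whose valuation is a sufficiently large multiple of the dual rank function. Taking goods from this agent costs nothing exactly when they are independent. Theorem 1 then returns pairs whose union is independent and whose weight is at least $1/(1+\varepsilon)$ times the maximum.

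This recovers the existence of the scheme in [21]. We claim no better running time for this case. For unit weights and linear matroids, exchanges inserting $\lceil1/\varepsilon\rceil$ pairs are known to suffice [7].

## 7. The limits of the result

We first recall why an error is necessary, by writing the construction of [9,13] as an auction. Take $2r$ disjoint pairs of goods, each with an all-or-nothing bid of $1$. Add an agent with value $\min(|X|,2r)$, lowered by $1$ on every union of $r$ pairs, with at most one exception. This is a matroid rank function, and hence GS.

The optimum is $3r$ if there is an exception and $3r-1$ otherwise. Only a query of the exceptional set reveals it. A deterministic exact algorithm therefore needs at least $\binom{2r}{r}-1$ queries, and a deterministic scheme needs $2^{\Omega(1/\varepsilon)}$ queries in the worst case.

Next we show that Definition 1 cannot be relaxed. Recall that all bids on one or two goods are Δ-functions.

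**Theorem 3.** *Let $v$ be a fixed valuation that is not a Δ-function. For some $\varepsilon>0$, it is NP-hard to find an allocation of value at least $(1-\varepsilon)\mathrm{OPT}$ in auctions consisting of copies of $v$ and all-or-nothing bids for one or two goods.*

**Proof.** Petrank [17] showed that, for some $\alpha>0$, the following is NP-hard. Given a three-dimensional matching instance with a bounded number of triples per element, distinguish the existence of a perfect matching from the case where every matching misses at least an $\alpha$ fraction of the elements.

Choose a tie $X,Y$ of $v$ with $|X\triangle Y|\ge3$, and rational prices $p$ for it. If $j\notin X$ and $p_j\le0$, then $X\cup\{j\}$ would be a third maximizer. The same applies to $Y$, so $p_j>0$ outside $X\cap Y$. Reset the prices on $X\cap Y$ to zero, and let $u^*$ be the maximum of $v-p$. Both $X$ and $Y$ attain it, and every maximizer agrees with one of them outside $X\cap Y$. Choose $0<\beta\le1$ below every positive price and every positive shortfall of $v-p$ from $u^*$.

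Create a good of price $1$ for each element. For each triple create an agent with valuation $v$ on private copies of its goods, priced by $p$. Link three goods of $X\triangle Y$ to the three elements of the triple, and add the following small bids.

* For an unlinked $j\notin X\cap Y$, add a bid of $p_j$ for $\{j\}$.
* For $j\in X\setminus Y$ linked to $x$, add a bid of $p_j+1$ for $\{j,x\}$.
* For $j\in Y\setminus X$ linked to $x$, create a private good $j'$ of price $1$. Add bids of $p_j+1$ for $\{j,j'\}$ and of $2$ for $\{j',x\}$.

A common constant factor makes all values integral. Each small bid equals the price of its bundle. We regard goods held by an unsuccessful small bidder, or held by an agent outside its own bid, as unsold.

Let $T$ be the total price of all goods plus $u^*$ times the number of triples. The value of an allocation is $T$, minus the prices of the unsold goods, minus the shortfalls of the copies of $v$. Given a perfect matching, assign $Y$ to the agents of matched triples and $X$ to the others. The small bids can then take all remaining goods, so $\mathrm{OPT}=T$.

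Conversely, consider an allocation of value at least $T-\zeta$. Call a triple *clean* if its agent has no shortfall and all its private goods of positive price are sold. If that agent agrees with $Y$, the triple's small bids take all three of its elements. If it agrees with $X$, they take none. At most $\zeta/\beta$ triples are not clean, and at most $\zeta$ elements are unsold. The clean triples that agree with $Y$ therefore form a matching missing at most $4\zeta/\beta$ elements.

Since $T$ is at most a constant times the number of elements, taking $\zeta=\varepsilon T$ for a sufficiently small $\varepsilon$ distinguishes the two cases. □

## 8. Conclusion

Consider any class of valuations that is closed under renaming goods and rescaling values, and contains the all-or-nothing bids for one or two goods. Unless P = NP, Theorems 1 and 3 show that its auctions have a polynomial approximation scheme with value queries exactly when all its members are Δ-functions. Within this class, the error can be charged entirely to the agents that are not marked as gross substitutes.

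The constants in our analysis are large, and we do not know whether moves of $O(1/\varepsilon)$ goods suffice for every Δ-auction. We also do not settle whether Δ-auctions can be solved exactly in polynomial time when each bid mentions a bounded number of goods.

## References

[1] E. Anshelevich, A. Karagiozova, Terminal backup, 3D matching, and covering cubic graphs, SIAM J. Comput. 40 (2011).

[2] E. Baldwin, P. Klemperer, Understanding preferences: "Demand types", and the existence of equilibrium with indivisibilities, Econometrica 87 (2019).

[3] N. Cheung, T. Chin, G. Liu, C. Vinzant, Valuated delta matroids and principal minors of Hermitian matrices, arXiv:2507.16275.

[4] K.L. Clarkson, P.W. Shor, Applications of random sampling in computational geometry, II, Discrete Comput. Geom. 4 (1989).

[5] S. Dudycz, K. Paluch, Optimal general matchings, in: Proc. WG, 2018; revised version arXiv:1706.07418.

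[6] U. Feige, M. Feldman, N. Immorlica, R. Izsak, B. Lucier, V. Syrgkanis, A unifying hierarchy of valuations with complements and substitutes, arXiv:1408.1211.

[7] K. Hamada, S. Iwata, A shortest augmenting path algorithm for linear matroid parity, arXiv:2610.03030.

[8] S. Iwata, Y. Kobayashi, A weighted linear matroid parity algorithm, SIAM J. Comput. 51 (2022).

[9] P.M. Jensen, B. Korte, Complexity of matroid property algorithms, SIAM J. Comput. 11 (1982).

[10] Y. Kobayashi, Optimal general factor problem and jump system intersection, arXiv:2209.00779.

[11] J. Lee, M. Sviridenko, J. Vondrák, Matroid matching: The power of local search, SIAM J. Comput. 42 (2013).

[12] B. Lehmann, D. Lehmann, N. Nisan, Combinatorial auctions with decreasing marginal utilities, Games Econom. Behav. 55 (2006).

[13] L. Lovász, The matroid matching problem, in: Algebraic Methods in Graph Theory, North-Holland, 1981.

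[14] K. Mulmuley, U.V. Vazirani, V.V. Vazirani, Matching is as easy as matrix inversion, Combinatorica 7 (1987).

[15] K. Murota, Discrete Convex Analysis, SIAM, 2003.

[16] R. Paes Leme, Gross substitutability: An algorithmic survey, Games Econom. Behav. 106 (2017).

[17] E. Petrank, The hardness of approximation: Gap location, Comput. Complexity 4 (1994).

[18] M.H. Rothkopf, A. Pekeč, R.M. Harstad, Computationally manageable combinational auctions, Management Sci. 44 (1998).

[19] J.A. Soto, A simple PTAS for weighted matroid matching on strongly base orderable matroids, arXiv:1102.3491.

[20] M. Tennenholtz, Tractable combinatorial auctions and b-matching, Artificial Intelligence 140 (2002).

[21] Settling the approximability of k-set packing, k-dimensional matching, and k-matroid intersection, arXiv:2612.07662.
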